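# Probabilistic Query Evaluation on Treelike Instances via Separators and Parity Cycluits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of exact probabilistic query evaluation (PQE) for Boolean, constant-free queries on tuple-independent instances $I$ of treewidth $k$. We first associate an integer $\alpha(Q)$ to every self-join-free conjunctive query $Q$, and solve PQE for $Q$ with $2^{O(k^{\alpha(Q)})}|I|$ arithmetic operations. The queries with $\alpha(Q)=0$ are the hierarchical ones. For all others, the exponent is optimal under the exponential-time hypothesis (ETH), and the worst-case treewidth of provenance circuits is unconditionally $\Theta(k^{\alpha(Q)})$. On arity-two signatures, we obtain equally tight bounds for all minimal non-hierarchical unions of conjunctive queries, with self-joins allowed.

We then turn to recursion. Using the Euler characteristic of the set of progress measures, we compute the probability of a cyclic circuit $C$ of treewidth $k$, under a parity condition with $d$ priorities, with $2^{O(k\log(k+d))}|C|$ operations. For ICG-Datalog programs $P$, with body size and instance treewidth fixed, this lowers the known doubly exponential bound to $2^{O(|P|\log|P|)}|I|$, which is optimal under ETH. A singly exponential bound also follows for guarded fixpoint logic of bounded width, with no restriction on alternation.

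## 1 Introduction

A basic task on uncertain data is *probabilistic query evaluation* (PQE): each fact is present independently with a given probability, and we want the probability that a query holds. This task is #P-hard already for a fixed conjunctive query with three atoms [10].

There are two established ways around this hardness. One is to restrict the *query*. Dalvi and Suciu showed that a self-join-free conjunctive query is tractable if it is *hierarchical*, and #P-hard otherwise [10]. The other is to restrict the *instance*. Every monadic second-order query $Q$ can be evaluated with $f(Q,k)\cdot|I|$ operations on instances $I$ of treewidth $k$ [3].

The value of the second approach depends on the function $f$. Amarilli, Bourhis, Monet and Senellart [1] bounded it for their recursive language ICG-Datalog, by way of cyclic provenance circuits called *cycluits*. Their bound is doubly exponential in the program. They raised the question of better bounds, and showed that a polynomial one is unlikely.

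This leads to the question of the present paper: *How does the cost of PQE on treelike instances grow with the treewidth, and with the query?*

Our first contribution determines the dependence on the treewidth for every self-join-free conjunctive query. We define an integer $\alpha(Q)$ by splitting $Q$ into independent factors and measuring the minimal separators of what remains. Under ETH, the best possible dependence is $2^{\Theta(k^{\alpha(Q)})}$. The dichotomy of [10] thus becomes the first step of an infinite hierarchy: hierarchical queries have exponent 0, long paths have exponent 1, and cycles and cliques have exponent 2. Every larger exponent is attained by a query of treewidth 2. On arity-two signatures, we also determine the exponent of all minimal non-hierarchical unions of conjunctive queries.

Our second contribution concerns the dependence on the query. We introduce *parity cycluits*, which allow least and greatest fixpoints to be nested arbitrarily, and compute their probability in time singly exponential in their treewidth. The difficulty is that one possible world has many certificates, so counting certificates overcounts worlds. We show that certificates can be given local signs so that those of each accepted world sum to 1. For fixed body size and instance treewidth, this gives the bound $2^{O(|P|\log|P|)}|I|$ for ICG-Datalog, and we prove a matching lower bound under ETH. The algorithm also applies to guarded fixpoint logic of bounded width.

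**Outline.** Section 2 fixes notation and Section 3 reviews earlier approaches. We classify conjunctive queries in Section 4. We introduce parity cycluits in Section 5, and apply them to recursive queries in Section 6. The appendix contains the complete proofs.

## 2 Preliminaries

An *instance* is a finite set of facts over a fixed signature. Its *treewidth* is that of the graph joining elements that occur in a common fact. We take treewidth bounds $k$ to be at least 1. A tree decomposition of width $O(k)$ of an $n$-vertex graph of treewidth $k$ can be found in time $2^{O(k)}n$ [8].

**Queries.** All queries are Boolean and constant-free. We view a *conjunctive query* (CQ) as a set of atoms, and call a homomorphism from it to an instance a *match*. Its *primal graph* joins variables that share an atom. It is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. It is *self-join-free* if no relation name occurs twice. In that case we may assume that no atom repeats a variable.

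A *UCQ* is a disjunction of CQs. It is *minimal* if each disjunct is a core (all its endomorphisms are automorphisms) and no disjunct has a homomorphism to another. Every UCQ is equivalent to a minimal one.

**Provenance and probabilities.** The *provenance* of $Q$ on $I$ is the Boolean function, with one variable per fact, that tells which subinstances satisfy $Q$. A *provenance circuit* is an acyclic circuit with AND, OR and NOT gates that computes it. The treewidth of a circuit is that of its underlying graph.

In PQE, each fact has a rational probability, facts are independent, and we ask for the probability that the provenance is true. For an acyclic circuit $C$ of treewidth $w$, this takes $2^{O(w)}|C|$ operations [3, 5].

Upper bounds count arithmetic operations at unit cost, and all numbers involved have polynomial bit length. In lower bounds, "poly" means polynomial in the total input length. We use two consequences of ETH: neither Independent Set nor 3-Coloring can be solved in time $2^{o(n)}$ on $n$-vertex graphs [18].

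## 3 Approaches for Probabilistic Evaluation

### 3.1 Restricting the Query

The dichotomy of [10] extends to all UCQs [11], but does not distinguish between the hard queries. Jha and Suciu [19] studied when provenance circuits have bounded treewidth on all instances. We measure how this treewidth grows with that of the instance.

### 3.2 Restricting the Instance

The algorithm of [3] runs a tree automaton on an encoding of the instance. Under mild assumptions, bounded treewidth is necessary for all first-order queries to be tractable [4].

In [1, 2], Datalog programs are translated to two-way alternating automata, and then to cycluits. To compute probabilities, [1] removes the cycles and applies message passing, and each step costs one exponential.

Two-way alternating parity automata can be made nondeterministic with a single exponential [23]. This suffices for approximate counting [6]. Exact counting by determinization costs a second exponential.

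### 3.3 Related Techniques

The closest precedent for Section 4 is due to Cygan, Marx, Pilipczuk and Pilipczuk [9]. They study the problem of hitting all colorful copies of a graph $H$. Apart from paths and cliques, they show that the optimal exponent of the treewidth is the size of a largest minimal separator of $H$. We take the role of minimal separators from their work. For PQE, independence can make a large separator harmless, and the main task is to determine when it does. Our interpolation step is standard, and our circuit lower bound uses the induced-matching argument found in [5].

Section 5 uses Jurdziński's progress measures [20]. Recording only the order of the vertices within each bag is known from decision algorithms for logic programs [16]. Our identity was suggested by the contractibility of tropically convex sets [12]. The Euler characteristic was used in PQE, for a different purpose, by Monet [22]. The lower bound in Section 6 uses the grouping technique of [21].

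## 4 Conjunctive Queries on Treelike Instances

We first identify the parts of a query that can be evaluated independently.

**Definition 1.** Let $Q$ be a self-join-free CQ. A nonempty set $M$ of atoms is a *module* if every *shared* variable, meaning one that occurs both in $M$ and outside $M$, occurs in all atoms of $M$. It is *proper* if it has at least two atoms and differs from $Q$. The *factors* for a proper module are $M$ and the query $Q/M$, in which $M$ is replaced by one fresh atom on the shared variables.

The *reduction* of $Q$ deletes the variables that occur in only one atom or in all atoms. The query is *prime* if it has at least three atoms, equals its reduction, and has no proper module.

A *minimal separator* of a graph is a set $S$ whose removal leaves at least two components with neighborhood exactly $S$.

**Definition 2.** For any CQ $Q$, let $G^+(Q)$ be its primal graph with one new vertex $z_e$, adjacent exactly to $e$, for each set $e$ that is the variable set of an atom. Let $\mathrm{sep}(Q)$ be the largest size of a minimal separator of $G^+(Q)$, or 0 if there is none.

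For self-join-free $Q$, let $\alpha(Q)$ be the maximum of $\mathrm{sep}(Q')$ over the prime queries $Q'$ obtained from $Q$ by repeatedly taking reductions and factors. It is 0 if there is no such query.

**Theorem 3.** *Fix a self-join-free CQ $Q$, and let $\alpha=\alpha(Q)$. Then $\alpha=0$ if and only if $Q$ is hierarchical. Moreover:*

1. *On instances of treewidth at most $k$, the query has provenance circuits of treewidth $O(k^\alpha)$, and PQE takes $2^{O(k^\alpha)}|I|$ operations.*
2. *If $\alpha\ge1$, then for all large $k$ there is an instance of treewidth at most $k$ on which every provenance circuit has treewidth $\Omega(k^\alpha)$.*
3. *If $\alpha\geq 1$ and ETH holds, then PQE cannot be solved in time $2^{o(k^\alpha)}\cdot\mathrm{poly}$.*

**Example 4.** The query $R(x,y),E(x,y,z),T(x,z)$ has separators of size 2. Its reduction deletes $x$, so its exponent is 1. Adding an atom $U(z)$ makes it prime and raises the exponent to 2. For $r\ge2$, the query $\bigwedge_{i\le r}R_i(x,z_i)\wedge T_i(z_i,y)$ has treewidth 2 and exponent $r$.

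**Self-joins and unions.** On arity-two signatures, the exponent can be read off the primal graphs. Let $\beta(G)=1$ if $G$ is a forest. Otherwise, let $\beta(G)$ be the maximum of 2 and the sizes of the minimal separators of $G$.

**Theorem 5.** *Fix a minimal UCQ on a signature of arity at most two, with at least one non-hierarchical disjunct. Then items 1–3 of Theorem 3 hold, with $\alpha$ replaced by the maximum of $\beta(G)$ over the primal graphs $G$ of the disjuncts.*

The rest of this section states the ingredients of both theorems.

**Upper bound.**

**Proposition 6.** *Fix a UCQ and $s\ge1$ such that each disjunct $Q$ has $\mathrm{sep}(Q)\le s$. On instances of treewidth at most $k$, a provenance circuit of treewidth $O(k^s)$ can be built in time $2^{O(k)}|I|$.*

*Proof sketch.* A match pulls the decomposition of the instance back to a triangulation of $G^+(Q)$. We shrink this to a minimal triangulation, whose interfaces are minimal separators. The circuit then only needs to remember assignments to these interfaces. ∎

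**Lower bound.** For a loopless multigraph $G$, let $G^{(r)}$ be obtained by inserting $r$ new vertices on each edge. For a graph $H$, let $\mathrm{DNF}(H)=\bigvee_{uv\in E(H)}(u\wedge v)$. An instance for a self-join-free CQ is *colored* if each element has a variable as its color, and each fact for an atom $R(\bar x)$ has colors $\bar x$.

**Definition 7.** A query is *$s$-hard* if the following holds for some $r\ge1$. Given a loopless multigraph $G$ with $n$ vertices, we can build in polynomial time an instance of treewidth $O(n^{1/s})$ whose provenance becomes $\mathrm{DNF}(G^{(r)})$ when some designated facts are fixed to true. For self-join-free CQs, we also require the instance to be colored.

For a set $S$ of variables, the *$S$-components* of a CQ are the classes of atoms connected through variables outside $S$. An $S$-component is *full* if all variables of $S$ occur in it.

**Proposition 8.** *Let $Q$ be a self-join-free CQ in which no variable occurs in all atoms. Let $S\ne\emptyset$ have two distinct full $S$-components $K_1,K_2$, and assume that the only module containing $K_1\cup K_2$ is $Q$. Then $Q$ is $|S|$-hard.*

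*Proof sketch.* Vertices are coded as assignments of $S$ over $O(n^{1/|S|})$ elements. An edge is a sequence of matches that gradually turns one assignment into another. The hypothesis on modules lets consecutive matches share an uncertain fact that no other edge uses. ∎

**Proposition 9.** *An $s$-hard query satisfies items 2 and 3 of Theorem 3 with exponent $s$.*

## 5 Parity Cycluits

We now move to recursion, starting with its provenance representation.

**Definition 10.** A *parity cycluit* is a circuit, possibly with cycles, whose NOT gates apply only to input gates. Input gates and NOT gates are *literals*. Every other gate $g$ has a *priority* $p(g)\in\{1,\dots,d\}$.

Given a valuation of the inputs, two players move a token from a gate to one of its input gates. Player 1 moves at OR gates and Player 0 at AND gates. A player who cannot move loses, and a literal of value $i$ is won by Player $i$. Player 1 wins an infinite play exactly when the least priority seen infinitely often is even. The *value* of a gate is the player who has a winning strategy from it.

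Odd priorities express least fixpoints and even priorities express greatest fixpoints. Values are well defined, and positional strategies suffice [14].

**Theorem 11.** *Given a parity cycluit $C$ of treewidth $k$ with $d$ priorities, and independent probabilities for its inputs, we can compute the probability that its output gate has value 1 with $2^{O(k\log(k+d))}|C|$ operations.*

**Certificates.** Let $D=d+1$. For $a,a'\in\mathbb R^D$ and $1\le p\le D$, write $a\rhd_p a'$ if the length-$p$ prefix of $a$ is lexicographically greater than that of $a'$, or if these prefixes are equal and $p$ is even.

A *labeling* $b$ gives each gate a bit, with every NOT gate opposite to its input. It determines a valuation of the inputs. OR gates labeled 1 and AND gates labeled 0 are *existential*. The other AND and OR gates are *universal*.

Given a vector $x_g\in\mathbb R^D$ for each gate, a wire from $h$ to an AND or OR gate $g$ is *good* if
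$$b(h)=b(g)\quad\text{and}\quad x_g\rhd_{p'(g)}x_h,\qquad\text{where } p'(g)=p(g)+1-b(g).$$
Let $X_b$ be the set of families $(x_g)$ for which each existential gate has a good incoming wire, and all wires into universal gates are good.

**Lemma 12.** *The set $X_b$ is nonempty if and only if $b$ gives every gate its value.*

**Counting with signs.** For a semialgebraic set $X\subseteq\mathbb R^n$, let $e(X)$ be $(-1)^n$ times its combinatorial Euler characteristic. We use three standard facts [13, Chapter 4]:

- The function $e$ is additive on finite disjoint unions.
- A nonempty relatively open convex polyhedron of codimension $j$ has $e=(-1)^j$.
- If a coordinate projection maps $X$ onto $Y$, and every fiber over $Y$ has $e=c$, then $e(X)=c\cdot e(Y)$.

A *system* on a finite set $V$ has, for each $g\in V$, a positive Boolean formula $\Phi_g$ over atoms $x_g\rhd_p x_h$, with $x_g$ always on the left. The constants true and false are allowed. Each $X_b$ is the solution set of a system. The key statement is:

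**Lemma 13.** *If the solution set $X\subseteq(\mathbb R^D)^V$ of a system is nonempty, then $e(X)=1$.*

*Proof sketch of Theorem 11.* By the two lemmas, $e(X_b)$ is the indicator that $b$ is correct. We cut $X_b$ into cells according to how the vectors compare within each bag. The sign of a cell is a product of local signs, so dynamic programming can sum over all labelings and cells. ∎

## 6 Fixpoint Queries on Treelike Instances

**ICG-Datalog.** A Datalog program with stratified negation is in *ICG-Datalog* [1] if any two distinct variables of an intensional literal in a rule body occur together in an extensional atom of that body. Its *body size* is its arity times the largest number of atoms in a body. In the size $|P|$, each predicate name counts as one symbol.

**Theorem 14.** *For fixed body size and instance treewidth, PQE for ICG-Datalog takes $2^{O(|P|\log|P|)}|I|$ operations. Under ETH, it cannot be solved in time $2^{o(|P|\log|P|)}\cdot\mathrm{poly}$, even for a fixed arity-two signature, body size 8 and treewidth 1.*

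The upper bound uses cycluits of treewidth $O(|P|)$ with two priorities. Hence, under ETH, the term $k\log k$ in Theorem 11 is optimal as well.

**Unrestricted alternation.** In *guarded fixpoint logic* [7], each quantifier block is guarded by a relational atom containing all free variables of its scope. Least and greatest fixpoints without parameters may be nested freely. The *width* of a sentence is the largest number of free first-order variables in a subformula. Width 2 already captures the modal $\mu$-calculus with backward modalities.

**Theorem 15.** *Fix $w\ge1$. For guarded fixpoint sentences $\varphi$ of width at most $w$ and instances of treewidth at most $k$, PQE takes $2^{O(q\log q)}|I|$ operations, where $q=|\varphi|(k+1)^w$.*

## 7 Conclusion

Under ETH, we have determined how the cost of PQE depends on the treewidth for every self-join-free CQ. We have also determined how it depends on the program size for ICG-Datalog, with body size and treewidth fixed.

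Two cases remain open for UCQs with self-joins: signatures of higher arity, and queries that are hard although all their disjuncts are hierarchical. We have not shown that Theorem 15 is optimal in the size of the sentence. Finally, the algorithm of Theorem 11 uses subtraction, and we do not know whether the same bound can be reached without it.

## References

1. A. Amarilli, P. Bourhis, M. Monet, P. Senellart. Combined tractability of query evaluation via tree automata and cycluits. *ICDT*, 2017. Extended version: arXiv:1612.04203.
2. A. Amarilli, P. Bourhis, M. Monet, P. Senellart. Evaluating Datalog via tree automata and cycluits. *Theory Comput. Syst.*, 2019.
3. A. Amarilli, P. Bourhis, P. Senellart. Provenance circuits for trees and treelike instances. *ICALP*, 2015.
4. A. Amarilli, P. Bourhis, P. Senellart. Tractable lineages on treelike instances: limits and extensions. *PODS*, 2016.
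5. A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.*, 2020.
6. M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? *STOC*, 2021.
7. D. Berwanger, E. Grädel. Games and model checking for guarded logics. *LPAR*, 2001.
8. H. Bodlaender, P. Drange, M. Dregi, F. Fomin, D. Lokshtanov, M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM J. Comput.*, 2016.
9. M. Cygan, D. Marx, M. Pilipczuk, M. Pilipczuk. Hitting forbidden subgraphs in graphs of bounded treewidth. *Inf. Comput.*, 2017.
10. N. Dalvi, D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB J.*, 2007.
11. N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 2012.
12. M. Develin, B. Sturmfels. Tropical convexity. *Doc. Math.*, 2004.
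13. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
14. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
15. F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory B*, 1974.
16. M. Hecher. Treewidth-aware reductions of normal ASP to SAT: is normal ASP harder than SAT after all? *Artif. Intell.*, 2022.
17. P. Heggernes. Minimal triangulations of graphs: a survey. *Discrete Math.*, 2006.
18. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
19. A. Jha, D. Suciu. On the tractability of query compilation and bounded treewidth. *ICDT*, 2012.
20. M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.
21. D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 2018.
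22. M. Monet. Solving a special case of the intensional vs extensional conjecture in probabilistic databases. *PODS*, 2020.
23. M. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.

## A Proofs for Section 4

The neighborhood of a vertex $z_e$ of $G^+(Q)$ is a clique, so $z_e$ belongs to no minimal separator. A minimal separator $S$ of $G^+(Q)$ is therefore a set of variables, and it has two distinct full $S$-components.

### A.1 Proof of Proposition 6

We use two classical facts.

- The intersection graph of a family of subtrees of a tree is chordal, and pairwise intersecting subtrees have a common node [15].
- If $H$ is an inclusion-minimal chordal supergraph of $G$, then the maximal cliques of $H$ are the bags of a tree decomposition. In it, every nonempty intersection of adjacent bags is a minimal separator of $G$ [17].

A *plan* for a disjunct $Q$ is such a decomposition for $G^+(Q)$, with a root. There are constantly many plans. The *interface* of a node is the intersection of its bag with that of its parent, and is empty at the root. Interfaces consist of at most $s$ variables. In particular, each $z_e$ lies in exactly one bag, and this bag contains $e$.

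Compute a tree decomposition $T$ of $I$ of width $O(k)$. For each set $E$ that is the element set of a fact, attach a leaf with bag $E\cup\{z_E\}$ to a bag containing $E$, where $z_E$ is new. A *local assignment* for a plan node $t$ is a map $f$ from the bag of $t$ into one bag of $T$ such that:

- variables are sent to elements of $I$;
- for each $z_e$ in the bag of $t$, we have $f(z_e)=z_{f(e)}$, and $f$ sends the atoms with variable set $e$ to facts of $I$.

**The circuit.** Create an OR gate $g_{t,\bar a}$ for each plan node $t$ and each map $\bar a$ from its interface into a bag of $T$. Create an AND gate for each local assignment $f$ for $t$. Its inputs are the facts in the second item, and the gates $g_{t',f}$ for the children $t'$ of $t$. It feeds $g_{t,f}$. Here $f$ is restricted to the relevant interface. The output is the OR of the root gates of all plans of all disjuncts. The construction takes time $k^{O(1)}|I|$.

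**Correctness.** If the output is true on a subinstance, some plan has local assignments that agree on interfaces and use only present facts. Their union gives a match.

Conversely, take a match $h$ and put $h(z_e)=z_{h(e)}$. Join two vertices of $G^+(Q)$ when their images share a bag of $T$. This graph is chordal and contains $G^+(Q)$, so it contains a minimal chordal supergraph $H$ of $G^+(Q)$. Every clique of $H$ is sent into one bag of $T$. Thus $h$ restricts to local assignments on a plan for $H$, and the output is true.

**Treewidth.** Place $g_{t,\bar a}$ at all nodes of $T$ whose bag contains the image of $\bar a$. These nodes form a subtree. Place the output everywhere, and place the $O(1)$ facts with element set $E$ at the leaf for $E$. Each node receives $O(k^s)$ gates.

For a local assignment $f$, take a node whose bag contains its image. This node holds all neighbors of the AND gate of $f$: if the gate reads a fact with element set $E$, then the image contains $z_E$, so the node is the leaf for $E$. Put the AND gate in a new leaf copy of this node. ∎

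### A.2 Proof of Proposition 8

Let $W_i$ be the set of variables of $K_i$ outside $S$. Either $K_i$ is a single atom with variable set $S$, or $W_i$ is connected in the primal graph and meets every atom of $K_i$.

Some atom of $K_1\cup K_2$ misses a variable of $S$. Otherwise $K_1\cup K_2$ would be a module, hence equal to $Q$, and the variables of $S$ would occur in all atoms. By symmetry, assume that an atom of $K_2$ misses $x\in S$. Then $W_2\ne\emptyset$.

**Step 1: a walk through the query.** We find sets of variables $V_1,\dots,V_L$, with $V_1=\{x\}\cup W_1$, such that:

- (a) each $V_i$ is connected, and some atom meets both $V_i$ and $V_{i+1}$ when $i<L$;
- (b) for each $i$, some atom disjoint from $V_i$ belongs to $K_2$ or meets an earlier set;
- (c) every variable belongs to some $V_i$.

The sequence consisting of $V_1$ satisfies (a) and (b), and $V_1$ meets every atom of $K_1$. Among its extensions satisfying (a) and (b), choose one whose union $W$ is maximal. Let $M$ consist of $K_2$ and the atoms meeting $W$.

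The set $W$ is connected, and each of its variables is missed by an atom of $M$. We can therefore extend the sequence by singletons to reach any variable of $W$, and then any neighbor of $W$ that is missed by an atom of $M$. By maximality, every neighbor of $W$ outside $W$ occurs in all atoms of $M$.

The set $W_2$ is connected, contains a neighbor of $x$, and is missed by the atoms of $K_1$. Hence $W_2\subseteq W$, and $M$ is exactly the set of atoms meeting $W$. Its shared variables are neighbors of $W$ outside $W$, so $M$ is a module. Thus $M=Q$. A variable outside $W$ would now occur in all atoms, which proves (c).

**Step 2: the edge gadget.** Let $a$ be the number of atoms. Repeat the palindrome $V_1\cdots V_LV_L\cdots V_1$ exactly $a+1$ times. This gives a symmetric sequence $V_1,\dots,V_m$, with $m=2L(a+1)$, that still satisfies (a) and (b).

Let $h_0$ map the variables to distinct fresh elements. Obtain $h_i$ from $h_{i-1}$ by giving fresh elements to the variables of $V_i$. We say that these elements are *born* at step $i$, and that the image of $h_j$ is *alive* at time $j$. Let $J$ be the colored instance of all facts $h_j(A)$, for $A\in Q$ and $0\le j\le m$.

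Each element is alive during an interval of length less than $2L$. This gives:

> $(*)$ No sequence of at most $a$ facts of $J$, in which consecutive facts share an element, contains both an element alive at time 0 and an element alive at time $m$.

The *terminals* are the elements $h_0(v)$ and $h_m(v)$ for $v\in S\cup W_1$. The other elements are *private*. The *end facts* are $h_0(A)$ and $h_m(A)$ for $A\notin K_2$. The other facts are *inner*.

Every inner fact $h_j(A)$ contains a private element. If $A\in K_2$, take an element with color in $W_2$. Otherwise assume $j\le m/2$, by symmetry. The fact then contains an element born in steps $1,\dots,j$, and this element is no longer alive at time $m$.

**Step 3: the instance.** Let $G$ have $n$ vertices. Create $\lceil n^{1/|S|}\rceil$ elements of each color in $S$, called *hubs*. For each vertex $u$, let $g_u$ map $S$ to hubs of the right colors and $W_1$ to fresh elements. Choose these maps to be pairwise distinct on $S$.

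For each edge $uu'$, add a copy of $J$. On $S\cup W_1$, identify $h_0$ with $g_u$ and $h_m$ with $g_{u'}$. By $(*)$, this never merges two facts containing a private element.

Since $W_1\subseteq V_1$, the elements $g_u(W_1)$ occur only in the facts $g_u(K_1)$. So deleting the hubs leaves components of constant size, each within one set $g_u(W_1)$ or within the private elements of one copy. The treewidth is therefore $O(n^{1/|S|})$.

Fix an atom $A_1\in K_1$, and put $F_u=g_u(A_1)$. These facts are pairwise distinct. Fix all other end facts to true. In each copy, let $T_j$ be the set of facts of $h_j(Q)$ that have not been fixed.

**Step 4: every match uses all of some $T_j$.** Let $h$ be a match, and let $Y\subseteq S$ be the set of variables sent to hubs. We select a $Y$-component $K$.

- Suppose $x\in Y$. The terminals of color $x$ are alive only at times 0 and $m$. So an atom of $K_1$ containing $x$ is sent to a fact of some $g_u(K_1)$. By connectivity, $h=g_u$ on $S\cup W_1$. Hence $Y=S$ and $h$ uses $F_u$. Put $K=K_2$.
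- Suppose $x\notin Y$. Let $K$ be the $Y$-component in which $x$ occurs. It contains $K_1\cup K_2$.

In both cases, the variables of $K$ outside $Y$ form a connected set that contains $W_2$ and meets every atom of $K$. They are therefore sent to private elements of a single copy. By $(*)$, the corresponding facts of $J$ do not contain terminals from both ends. By symmetry, we may view $h$ as a match of $K$ in $J$ that agrees with $h_0$ on the variables of $K$ in $Y$.

Call a variable $v$ of $K$ *late at $i$* if $v\in V_i$ and $h(v)$ is born at step $i$ or later. Such a variable is not in $Y$, so every atom containing it is in $K$. If $v'$ shares an atom with $v$, then $h(v')$ is alive at some time $\ge i$. Thus $v'$ is late at $i$ if $v'\in V_i$, and late at $i-1$ if $v'\in V_{i-1}$.

By (a), there is then $j\ge0$ such that all of $V_i$ is late at $i$ for $i\le j$, and no variable is late at any $i>j$. It follows that $h=h_j$ on $K$. Moreover, no atom outside $K$ meets $V_1\cup\dots\cup V_j$, so $h_j$ and $h_0$ agree on these atoms.

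In the first case, $x$ is not late at 1, so $j=0$. The copy starts at $u$, because $h_0$ and $g_u$ agree on $S$. Hence $h$ uses $T_0=\{F_u\}\cup h_0(K_2)$. In the second case, the facts $h_j(A)$ with $A\notin K$ are fixed, so $h$ uses $T_j$.

Each $h_j$ is itself a match. The provenance is therefore the disjunction of the terms $\bigwedge T_j$ over all copies and all $j$.

**Step 5: extracting a path.** Within the copy for $uu'$, the fact $F_u$ occurs only in $T_0$, and $F_{u'}$ only in $T_m$. For $0<j<m$, an atom meeting both $V_j$ and $V_{j+1}$ gives an inner fact that occurs only in $T_j$.

Consecutive sets $T_{j-1},T_j$ share an inner fact. To see this, assume $j\le m/2$ by symmetry, and take the atom $A$ given by (b). Then $h_{j-1}(A)=h_j(A)$. Either $A\in K_2$, or this fact differs from both $h_0(A)$ and $h_m(A)$.

Choose a shortest path from $T_0$ to $T_m$ in the intersection graph of these sets, and let $r\ge1$ be its length. Remove each term off the path by deleting an inner fact that occurs only in it. Choose one fact $y_i$ in the $i$-th intersection along the path, and fix all remaining inner facts to true. Nonconsecutive sets on the path are disjoint, so the copy contributes exactly
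$$(F_u\wedge y_1)\vee(y_1\wedge y_2)\vee\dots\vee(y_r\wedge F_{u'}).$$
Making the same choices in every copy gives $\mathrm{DNF}(G^{(r)})$. ∎

### A.3 Proof of Proposition 9

**Circuit treewidth.** Take a cubic expander $G$ with $n=\Theta(k^s)$ vertices, chosen so that the instance has treewidth at most $k$. A provenance circuit of treewidth $w$ gives a circuit of treewidth at most $w$ for $\mathrm{DNF}(G^{(r)})$. We may assume $w+1\le n/6$.

Some bag separates the circuit into two sides, each containing at most $2n/3$ of the inputs that are vertices of $G$. Assign the bag to the first side. Each side then has at least $n/6$ of these inputs. By expansion, $\Omega(n)$ edges of $G^{(r)}$ cross the partition. As degrees are bounded, they include an induced matching of size $\ell=\Omega(n)$.

Set all inputs outside this matching to 0. The output is now 0 exactly when two subsets of $\{1,\dots,\ell\}$, one on each side, are disjoint. Record the value of each gate in the bag and, if one input wire forces this value, a side containing such a wire. Each side can check the record separately, so the disjoint pairs are covered by $4^{w+1}$ rectangles of disjoint pairs. The $2^\ell$ pairs formed by a set and its complement lie in distinct rectangles. Hence $w=\Omega(k^s)$.

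**Running time.** Let $G$ be a graph with $n$ vertices, and replace each edge by $t$ parallel edges. In the resulting instance, give the fixed facts probability 1 and the subdivision vertices probability $1/2$.

Given values $i,j\in\{0,1\}$ for the ends of a subdivided edge, the probability that none of its terms holds is the entry $c_{ij}$ of
$$2^{-r}\begin{pmatrix}1&1\\1&0\end{pmatrix}^{r+1}.$$
This matrix is symmetric and nonsingular, with positive entries. So $\gamma=c_{00}c_{11}/c_{01}^2$ is positive and different from 1.

Give each vertex $u$ the probability whose odds are $\lambda(c_{00}/c_{01})^{t\deg_G(u)}$. Up to a known positive factor, the probability that the query fails is
$$\sum_{U\subseteq V(G)}\lambda^{|U|}\,(\gamma^t)^{|E(G[U])|}.$$
We evaluate this for $1\le\lambda\le n+1$ and $1\le t\le|E(G)|+1$, and interpolate. This yields the number of independent sets of each size. All instances have polynomial size and treewidth $O(n^{1/s})$. An algorithm running in time $2^{o(k^s)}\cdot\mathrm{poly}$ would thus contradict ETH. ∎

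### A.4 Proof of Theorem 3

**Hierarchical queries.** For a module $M$, the set of atoms containing a given variable is inside $M$, contains $M$, or is disjoint from $M$. So $Q$ is hierarchical exactly when both factors are. Likewise, $Q$ is hierarchical exactly when its reduction is. Queries with at most two atoms are hierarchical, so every non-hierarchical query leads to a prime one.

A prime query is connected, since otherwise a union of components would be a proper module. It has no variable common to all atoms, so it is not hierarchical. Its graph $G^+$ is connected and not complete, so its value of $\mathrm{sep}$ is at least 1. This proves the first claim.

**Item 1.** We build the circuit recursively. A reduced query with at most two atoms has no variables, and is trivial. A prime query is handled by Proposition 6.

To delete a variable that occurs in all atoms, split the instance according to its value and take the OR of the resulting disjoint circuits. To delete a variable that occurs in one atom, project it away and feed each projected fact with the OR of its preimages.

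For a proper module $M$, split the facts for $M$ according to their tuple $\bar a$ of values for the shared variables. Replace each group by one fact on $\bar a$ for the fresh atom of $Q/M$. The treewidth does not increase, because $\bar a$ lies within an existing fact. In the circuit for $Q/M$, substitute for this fact a circuit for $M$ on that group. The groups are disjoint, so circuits are glued at single gates.

The recursion has constant depth, and each step increases the circuit treewidth by at most one. This gives treewidth $O(k^\alpha)$ and the stated number of operations.

**Items 2 and 3.** A prime query $Q'$ is $\mathrm{sep}(Q')$-hard by Proposition 8. By Proposition 9, it remains to transfer hardness to $Q$ from its reduction and its factors.

- From the reduction: use one new element for each deleted variable, and insert it in all relevant facts.
- From $Q/M$: replace each fact on $\bar a$ for the fresh atom by a copy of $M$, with the shared variables sent to $\bar a$ and the others to fresh elements. Fix all but one fact of this copy to true.
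- From $M$: for each tuple $\bar a$ of values for the shared variables that occurs in a fact, attach a copy of $Q\setminus M$ in the same way. Fix all its facts to true.

Each construction preserves the restricted provenance and the coloring, and increases the treewidth by at most a constant. ∎

### A.5 Proof of Theorem 5

Let $Q_i$ be a disjunct with primal graph $G$. A minimal separator of $G^+(Q_i)$ of size at least 3 is a minimal separator of $G$. One of size at least 2 gives two distinct, internally disjoint paths between two variables, and hence a cycle of $G$. So $\mathrm{sep}(Q_i)\le\beta(G)$, and Proposition 6 gives item 1.

Let $s$ be the claimed exponent. Choose a non-hierarchical disjunct $Q_i$ with $\beta(G)=s$. If $s\ge2$, any disjunct attaining $s$ will do, as it contains a cycle. Let $Q'$ be obtained by giving each atom of $Q_i$ its own relation name.

If $s=1$, then $Q'$ is 1-hard by Appendix A.4. If $s\geq2$, there is a set $S$ of size $s$ with two full $S$-components whose union contains a cycle. For $s=2$, take the ends of an edge on a cycle. For $s>2$, take a largest minimal separator.

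No variable occurs in all atoms of a cycle. A module containing the two components therefore has no shared variable. So Proposition 8 applies to the connected component of $Q'$ containing them. This component is a module, and hence $Q'$ is $s$-hard.

Now restore the original relation names in a colored instance for $Q'$. No facts are merged, and the coloring is a homomorphism $c$ to $Q_i$. By minimality, no other disjunct has a match. If $h$ is a match of $Q_i$ in a subinstance, then $c\circ h$ is an automorphism. So $h\circ(c\circ h)^{-1}$ preserves colors, and is a match of $Q'$. The provenance is therefore unchanged, and the proof of Proposition 9 applies. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 12

Let $x\in X_b$, and start at a gate labeled $i$. Player $i$ follows good wires, and the opponent has no other choice. The play thus stays on gates labeled $i$, and Player $i$ wins if it is finite.

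Suppose that the play is infinite, and let $p$ be the least value of $p'$ seen infinitely often. From some point on, the length-$p$ prefix of $x_g$ never increases. If $p$ were odd, this prefix would decrease infinitely often, which is impossible with finitely many gates. So $p$ is even, which means that Player $i$ wins.

Conversely, let $b$ be correct, and fix positional winning strategies for both players. Keep the chosen move at each existential gate and all moves at universal gates. These moves preserve labels, and on each cycle of such moves the least value of $p'$ is even.

For odd $p$, let coordinate $p$ of $x_g$ be the largest number of visits to gates with $p'=p$ on a walk from $g$ that uses these moves and avoids gates with $p'<p$. It is 0 if there is no such walk, and it is finite by the property of cycles. Let the even coordinates be 0.

Along a kept move from $g$, none of the first $p'(g)$ coordinates increases, and the last of them decreases if $p'(g)$ is odd. Hence $x\in X_b$. ∎

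### B.2 Proof of Lemma 13

Order $\mathbb R^D$ lexicographically. The *upper rays* $\{y: y\rhd_p a\}$ are upward closed, and the *lower rays* $\{y:a\rhd_p y\}$ are downward closed.

**Every ray has $e=1$.** Split the ray according to the first of the $p$ initial coordinates in which $y$ differs from $a$. This gives one cell of each codimension $0,\dots,p-1$. If $p$ is even, there is also a cell of codimension $p$, where the prefixes agree. In both cases the alternating sum has an odd number of terms, so it equals 1.

**Composition.** We have
$$\exists y\;(a\rhd_p y\ \wedge\ y\rhd_q a')\iff a\rhd_{\min(p,q)}a'.\tag{1}$$
From left to right, the prefixes of length $\min(p,q)$ weakly decrease from $a$ to $y$ to $a'$. One of the decreases is strict if this length is odd. From right to left:

- if $p=q$, take $y=(a+a')/2$;
- if $p<q$, take $a'$ with coordinate $p+1$ increased by 1;
- if $q<p$, take $a$ with coordinate $q+1$ decreased by 1.

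**Induction on $|V|$.** The case $V=\emptyset$ is immediate. Otherwise, replace each atom $x_g\rhd_p x_g$ by its constant truth value. Choose $u\in V$, and fix all vectors except $x_u$.

Upward closed sets form a chain under inclusion. So the set $U$ of vectors $x_u$ satisfying $\Phi_u$ is an upper ray, the whole space, or empty. A sufficiently large $x_u$ makes all atoms of $\Phi_u$ true. As $\Phi_u$ is positive and the system is satisfiable, $U$ is nonempty, whatever the other vectors are.

In the same way, the set $L$ of vectors $x_u$ satisfying all the other formulas is a lower ray, the whole space, or empty. If the fiber $U\cap L$ is nonempty, then $U\cup L=\mathbb R^D$, and so
$$e(U\cap L)=e(U)+e(L)-e(\mathbb R^D)=1.$$
Hence $e(X)=e(X')$, where $X'$ is the projection of $X$ that forgets $x_u$. It remains to show that $X'$ is the solution set of a system.

For a fixed nonempty set $Z$, the test "meets $Z$" turns unions and intersections within a chain of sets into disjunctions and conjunctions. It is false on the empty set and true on the whole space. We use this twice.

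First take $Z=U$. Then $U\cap L\ne\emptyset$ exactly when each $\Phi_g$, for $g\ne u$, holds after replacing every atom $x_g\rhd_p x_u$ by the condition that $U$ meets $\{y:x_g\rhd_p y\}$.

Next take $Z$ to be this lower ray. By (1), the condition is equivalent to $\Phi_u$ with each atom $x_u\rhd_q x_h$ replaced by $x_g\rhd_{\min(p,q)}x_h$.

The resulting formula for $g$ is positive and has $x_g$ on the left of every atom. So these formulas form a system on $V\setminus\{u\}$ with solution set $X'$. By induction, $e(X')=1$. ∎

### B.3 Proof of Theorem 11

Let $\Pr(b)$ be the probability of the input valuation determined by $b$. By Lemmas 12 and 13, the required probability is
$$\sum_{b\,:\,b(\mathrm{output})=1}\Pr(b)\,e(X_b).\tag{2}$$

Compute a nice tree decomposition of $C$ with bags of size at most $w=O(k)$ and with $O(k|C|)$ nodes. The root and the leaves have empty bags. Every non-leaf node introduces a gate, forgets a gate, introduces a wire between gates of its bag, or joins two equal bags. Each gate is forgotten once, and each wire is introduced once.

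**Types and cells.** The *type* of a family of vectors on a bag records how their length-$p$ prefixes compare, for every $p$. It is determined by a sorted order and the lengths of the common prefixes of consecutive vectors. So a bag has at most $w!\,(D+1)^w$ types.

A *pattern* gives each bag a type, with adjacent bags agreeing on their common gates. Its *cell* is the set of all families $(x_g)$ with these types. The cells partition the space. Whether a wire is good depends only on $b$ and the pattern, so each $X_b$ is a union of cells.

Fix a pattern. Let $B_g$ be the bag of the node that forgets $g$. Let $j(g)$ be the largest length of a common prefix of $x_g$ and some $x_h$ with $h\in B_g$, as given by the type of $B_g\cup\{g\}$. Put $j(g)=0$ if $B_g$ is empty. We claim that the cell has
$$e=\prod_g(-1)^{j(g)}.\tag{3}$$

Choose the vectors one at a time, processing the forget nodes from the root downward. When we reach $g$, the gates already chosen that share a bag with $g$ are exactly those of $B_g$. The type fixes the first $j(g)$ coordinates of $x_g$. If $j(g)<D$, it confines the next coordinate to one of the nonempty open intervals cut out by the vectors of $B_g$ with this prefix. The remaining coordinates are free. Every fiber is thus a nonempty relatively open polyhedron of codimension $j(g)$, which proves (3).

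**Dynamic programming.** By (3), the sum (2) ranges over pairs of a labeling and a pattern, subject to local conditions and with local weights. A *state* at a node consists of labels and a type for its bag, together with a flag for each existential gate of the bag. The flag records whether a good wire into this gate has been introduced in the subtree.

For each state, we store the total weight of the choices in the subtree that produce it. Leaves have weight 1, and the other nodes act as follows.

- **Introducing a gate.** Extend the labels and the type in every possible way, leaving the new flag unset.
- **Introducing a wire.** Reject if it enters a NOT gate and the two labels are equal, or if it enters a universal gate and is not good. If it is a good wire into an existential gate, set the flag.
- **Forgetting $g$.** Reject if $g$ is existential with its flag unset, or is the output with label 0. Multiply by $(-1)^{j(g)}$. If $g$ is an input, also multiply by the probability of its label.
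- **Joining.** Multiply the weights of states with equal labels and types, and take the OR of their flags.

At each node, we add the contributions that lead to the same state. The flags are determined by the labeling and the pattern, so each pair is counted once, and the root holds (2). A node has at most $4^w\,w!\,(D+1)^w=2^{O(k\log(k+d))}$ states, and is processed in time polynomial in this number. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 14

**Upper bound.** We use the provenance theorem of [1, Section 7]. For fixed body size and instance treewidth, it builds in time $O(|P||I|)$ a *stratified cycluit* of treewidth $O(|P|)$ that computes the provenance. This is a circuit with no NOT gate on a cycle, evaluated by least fixpoints, one strongly connected component after another.

Replace each gate $g$ by two gates $g^+$ and $g^-$.

- If $g$ is an input, these are $g$ and its negation.
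- If $g$ is an AND or OR gate with inputs $h$, then $g^+$ has the same kind and inputs $h^+$, while $g^-$ has the dual kind and inputs $h^-$.
- If $g$ negates $h$, then $g^+$ and $g^-$ are OR gates whose only inputs are $h^-$ and $h^+$, respectively.

Give the non-literal gates $g^+$ priority 1, and the non-literal gates $g^-$ priority 2. No cycle changes sign. By induction on the components, the gates $g^+$ compute the least fixpoint, and the gates $g^-$ compute its complement, which is the dual greatest fixpoint. Bag sizes at most double, so Theorem 11 applies.

**Lower bound.** Take a 3-Coloring instance with $n$ vertices. Let $t\ge3$ be least with $t\lfloor\log_3t\rfloor\ge n$, so that $t\log t=O(n)$. Split the vertices into $t$ groups of size at most $\lfloor\log_3t\rfloor$. Number the colorings of each group by distinct integers in $\{1,\dots,t\}$.

Introduce $2t+1$ *markers* $u_1,\dots,u_t,w_0,\dots,w_t$. For each $i<i'$, create a *constraint*. It has one *option* for each pair $(s,s')$ of colorings of groups $i$ and $i'$ that is proper on their union. This option is the set of arcs
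$$w_0\to w_1\to\dots\to w_t,\qquad w_{s-1}\to u_i\to w_s,\qquad w_{s'-1}\to u_{i'}\to w_{s'}.$$
We may assume that every constraint has an option.

The graph is 3-colorable exactly when we can select at least one option per constraint so that the selected arcs are acyclic. Indeed, a proper coloring places each $u_i$ between two consecutive markers $w_s$. Conversely, two selected options that give different colorings to one group create a cycle.

Number the markers from 1 to $2t+1$. List all arcs of all options, grouped by option and by constraint, along a $\mathrm{Next}$-path. The path begins with an extra element marked $\mathrm{First}$, and its last element is marked $\mathrm{Last}$. Add the following facts.

- Consecutive positions are joined by $\mathrm{Opt}$ if they belong to the same option, and by $\mathrm{Con}$ if they belong to the same constraint.
- The last position of each constraint is marked $\mathrm{End}$.
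- The first position of each option is marked $\mathrm{On}$.
- The position of an arc $a\to b$ points by $\mathrm{Src}$ and $\mathrm{Tgt}$ to the starts of fresh $\mathrm{Suc}$-paths of lengths $a$ and $b$. These paths end in elements marked $\mathrm{Zero}$.

The $\mathrm{On}$ facts have probability $1/2$, and all others have probability 1. The instance has polynomial size and treewidth 1. The program is as follows, where $a$ and $b$ range over the markers:

$$\begin{array}{ll}
\mathrm{Act}(y)\leftarrow\mathrm{On}(y) & \mathrm{Act}(y')\leftarrow\mathrm{Act}(y),\mathrm{Opt}(y,y')\\
\mathrm{Sat}(y)\leftarrow\mathrm{On}(y) & \mathrm{Sat}(y')\leftarrow\mathrm{Sat}(y),\mathrm{Con}(y,y')\\
N_0(z)\leftarrow\mathrm{Zero}(z) & N_a(z)\leftarrow\mathrm{Suc}(z,z'),N_{a-1}(z')\\
\mathrm{Ok}_b(y)\leftarrow\mathrm{First}(y) & \mathrm{Ready}(y)\leftarrow\mathrm{Src}(y,z),N_a(z),G_a()\\
G_b()\leftarrow\mathrm{Ok}_b(y),\mathrm{Last}(y) & \mathrm{Ok}_b(y')\leftarrow\mathrm{Ok}_b(y),\mathrm{Next}(y,y'),\mathrm{Ready}(y')\\
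\mathrm{Bad}()\leftarrow\mathrm{End}(y),\neg\mathrm{Sat}(y)\quad & \mathrm{Ok}_b(y')\leftarrow\mathrm{Ok}_b(y),\mathrm{Next}(y,y'),\neg\mathrm{Act}(y')\\
\mathrm{Bad}()\leftarrow\neg G_b() & \mathrm{Ok}_b(y')\leftarrow\mathrm{Ok}_b(y),\mathrm{Next}(y,y'),\mathrm{Tgt}(y',z),\neg N_b(z)\\
\mathrm{Goal}()\leftarrow\neg\mathrm{Bad}()
\end{array}$$

This program is stratified, has size $O(t)$, and has body size 8. Its intensional predicates have arity at most one, so it is in ICG-Datalog.

A possible world selects the options whose $\mathrm{On}$ fact is present. The predicate $\mathrm{Ok}_b$ scans the list, and $G_b$ is derived once $G_a$ has been derived for every selected arc $a\to b$. All $G_b$ are thus derived exactly when the selected arcs are acyclic. The predicate $\mathrm{Sat}$ checks that each constraint has a selected option.

The probability of the program is therefore positive exactly when the graph is 3-colorable. Since $|P|\log|P|=O(n)$, the lower bound follows from ETH. ∎

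### C.2 Proof of Theorem 15

Put $\varphi$ in negation normal form, and compute a tree decomposition of $I$ of width $O(k)$. Create a gate $(\psi,\bar a)$ for each subformula $\psi$ and each assignment $\bar a$ of its free variables into one bag.

Boolean connectives become AND and OR gates. Relational literals read the corresponding input gate, or are constant if the fact is not in $I$. Equalities are constant. Fixpoint formulas and fixpoint atoms lead to the body of their definition, with the corresponding tuple.

An existential quantifier becomes an OR, over the facts $F$ of $I$ that match its guard under $\bar a$, of the conjunction of $F$ and the gate for its scope. Universal quantifiers are dual.

Fixpoint atoms receive odd priorities for least fixpoints and even priorities for greatest fixpoints, with outer fixpoints receiving smaller ones. All other gates receive the largest priority. This uses $O(|\varphi|)$ priorities. On each subinstance, a player who chooses an absent guard loses. Apart from these losing moves, the game is the usual model-checking parity game [7], so the cycluit computes the provenance.

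Place $(\psi,\bar a)$ in all bags containing $\bar a$. Place each fact that matches an atom of $\varphi$, with its negation, in all bags containing its elements. Each bag receives $O(q)$ gates. All neighbors of an auxiliary gate for a guard fact $F$ lie in any bag containing the elements of $F$, so we put this gate in a new leaf copy of such a bag.

The cycluit has treewidth $O(q)$, size $q^{O(1)}|I|$, and $O(q)$ priorities. Theorem 11 gives the result. ∎
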